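\documentclass[a4paper]{article}
\usepackage{geometry,parskip,amssymb,amsthm,amsmath,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mA}{\mathbb{A}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mM}{\mathbb{M}}
\newcommand{\Aa}{\mathbb{A}_n^{\alpha}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\gm}{\mathbin{\#}}

\begin{document}

\title{Optimal metrics for the geometric mean\\ of strictly accretive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ringh and Qiu introduced a family of Finsler metrics on the strictly accretive matrices and observed that their geodesic midpoints differ from Drury's geometric mean. We determine how much can be gained by choosing another metric. Consider $n\times n$ matrices, $n\ge2$, with phases in $[-\alpha,\alpha]$, where $0<\alpha<\pi/2$. If, in some metric $d$, every weighted mean path $t\mapsto A\gm_tB$ has speed at most $\Lambda\,d(A,B)$ plus a fixed constant, then $\Lambda\ge\sec^2\alpha$. No continuity or invariance of $d$ is assumed. This bound is exact: one explicit metric attains it for all $\alpha$, and the Ringh--Qiu metrics approach it as the weight on the phase tends to zero. Without the additive constant, the optimal $\Lambda$ is asymptotic to $\sec^2\alpha$ as $\alpha\to\pi/2$, uniformly in $n$. Finally, for the best possible inequality $d(A,A\gm B)\le\kappa\,d(A,B)$, the gap $1-\kappa$ is of order $1/(1+\log\sec\alpha)$. In particular, no metric on all strictly accretive matrices of size $n\ge2$ has $\kappa<1$.
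\end{abstract}

\section{Introduction}

For complex numbers $a$ and $b$ in the open right half-plane, the weighted geometric mean $a^{1-t}b^t$ is a shortest path of constant speed for the distance $|\log a-\log b|$. The geometric mean of positive definite matrices is related in the same way to the logarithmic metrics on the positive cone \cite[Chp.~6]{bhatiaPD}. Both objects have been extended to matrices with positive definite Hermitian part. The mean $A\gm B$ was extended by Drury \cite{drury}, its weighted version $A\gm_tB$ in \cite{rmf}, and the metrics by Ringh and Qiu \cite{rq}. However, the midpoint of a Ringh--Qiu geodesic is in general not $A\gm B$ \cite[Ex.~5.4]{rq}. Here we ask how well any metric can fit the mean.

To make the question precise, let $\Aa$ be the set of strictly accretive $n\times n$ matrices with phases in $[-\alpha,\alpha]$. For a metric $d$ on $\Aa$, consider the inequality
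\begin{equation}\label{eq:lip}
d(A\gm_sB,A\gm_tB)\le|s-t|\,\big(\Lambda\,d(A,B)+c\big),\qquad A,B\in\Aa,\quad s,t\in[0,1].
\end{equation}
Let $\Lambda_\alpha(d)$ be the infimum of all $\Lambda\ge0$ for which \eqref{eq:lip} holds with some $c\ge0$, and let $\Lambda^0_\alpha(d)$ be the infimum when $c=0$ is required, with $\inf\emptyset=\infty$. Also put
\[
\kappa_\alpha(d):=\sup_{A\ne B\in\Aa}\frac{d(A,A\gm B)}{d(A,B)}.
\]
A perfect fit would give $\Lambda^0_\alpha(d)=1$ and $\kappa_\alpha(d)=1/2$. For $n\ge2$ and $0<\alpha<\pi/2$ we prove instead that
\begin{gather}
\min_d\Lambda_\alpha(d)=\sec^2\alpha,\label{eq:res1}\\
\sec^2\alpha\le\inf_d\Lambda^0_\alpha(d)\le\Big(1+\frac{8}{1+\log\sec\alpha}\Big)\sec^2\alpha,\label{eq:res2}\\
\frac{1}{48(1+\log\sec\alpha)}\le1-\inf_d\kappa_\alpha(d)\le\frac{2}{1+\log\sec\alpha}.\label{eq:res3}
\end{gather}
Here $d$ ranges over all metrics on the set $\Aa$, continuous or not. The value in \eqref{eq:res1} is also the infimum over the Ringh--Qiu family, so in this sense the family cannot be improved.

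Apart from \cite{rq}, the closest earlier results are order inequalities. The Hermitian part of $A\gm_tB$ dominates the mean of the Hermitian parts \cite{linsun,rmf}, and exceeds it by at most a factor $\sec^2\alpha$; see \cite[Prop.~5.2]{bks}, and \cite{uchiyama} for recent related inequalities. We use the first of these facts, but such factors contribute only additive terms to logarithmic distances, and the constant in \eqref{eq:res1} arises differently. Some failure among smooth metrics is to be expected, since the mean paths are translates of one-parameter subgroups of $\mathbb{GL}_n$, a group with no bi-invariant Riemannian metric for $n\ge2$ \cite{milnor}. The condition $\kappa\le1$ is known as in-betweenness, see \cite{df}, and strict metric contraction is a standard tool for extending means to several variables \cite{ll}. We are not aware of earlier quantitative lower bounds for the constants above.

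The paper is organized as follows. Section~\ref{sec:background} collects the facts that we quote. Section~\ref{sec:lower} derives the lower bounds from a configuration of crossing mean paths. In Section~\ref{sec:upper} we construct an optimal metric, which completes \eqref{eq:res1} and \eqref{eq:res2}. Section~\ref{sec:related} treats the Ringh--Qiu metrics and completes \eqref{eq:res3}.

\section{Background and notation}\label{sec:background}

We write $\mM_n$ for the complex $n\times n$ matrices, $\mP_n$ for the positive definite ones, and $\preceq$ for the Loewner order. Let $H(A):=\frac12(A+A^*)$ and $\mA_n:=\{A\in\mM_n\mid H(A)\in\mP_n\}$. The symbol $\|\cdot\|$ denotes the \emph{spectral} norm, $\|\cdot\|_F$ the Frobenius norm, and $\sigma(A)$ the decreasingly ordered singular values. For a symmetric gauge function $\Phi$, put $\|A\|_\Phi:=\Phi(\sigma(A))$. Majorization and weak majorization are denoted by $\prec$ and $\prec_w$. Powers and logarithms are principal. Throughout,
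\[
0<\alpha<\pi/2,\qquad k:=\sec\alpha .
\]

\subsection{Phases, magnitudes and the geometric mean}

Every $A\in\mA_n$ has a unique symmetric polar decomposition $A=PUP$, where $P\in\mP_n$ and $U=e^{i\Theta}$ with $\Theta$ Hermitian and $\|\Theta\|<\pi/2$ \cite{wang}. The factors are smooth in $A$ \cite[Prop.~3.3]{rq}. The phases of $A$ are the eigenvalues of $\Theta$. Thus $A\in\Aa$ if and only if $|\arg x^*Ax|\le\alpha$ for all $x\neq0$, and $\Aa$ is a convex cone preserved by inversion and congruence.

We call $M(A):=P^2$ the magnitude of $A$, and put $\tH(A):=H(A^{-1})^{-1}$. Taking the polar decomposition of $PT$ shows that $M(T^*AT)=T^*M(A)T$ for invertible $T$. Since $H(A)=P(\cos\Theta)P$ and $\tH(A)=P(\sec\Theta)P$, we have
\begin{equation}\label{eq:HMH}
k^{-1}M(A)\preceq H(A)\preceq M(A)\preceq\tH(A)\preceq kM(A),\qquad A\in\Aa,
\end{equation}
cf.~\cite[Thm.~6.1]{uchiyama}.

For $A,B\in\mA_n$ the matrix $A^{-1}B$ has no eigenvalue in $(-\infty,0]$, and
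\[
A\gm_tB:=A(A^{-1}B)^t=\frac{\sin\pi t}{\pi}\int_0^\infty\lambda^{t-1}(A^{-1}+\lambda B^{-1})^{-1}\,d\lambda,
\]
where the integral formula holds for $0<t<1$ \cite{rmf}, \cite[Thm.~4.1]{bks}. Hence $\gm_t$ preserves $\Aa$ and commutes with inversion and congruence. Moreover, $A\gm_tB=B\gm_{1-t}A$, and a subarc of a mean path is, after affine reparametrization, the mean path between its endpoints. The matrix $A\gm B:=A\gm_{1/2}B$ is the unique $G\in\mA_n$ with $GA^{-1}G=B$ \cite{drury}.

We also use the inequality $H(A\gm_tB)\succeq H(A)\gm_tH(B)$ from \cite{rmf}. Apply it to $(A,B)$ and to $(A^{-1},B^{-1})$, and use \eqref{eq:HMH} and the monotonicity of $\gm_t$ on $\mP_n$. For $A,B\in\Aa$ this gives
\begin{equation}\label{eq:sandwich}
k^{-1}Q_t\preceq H(G)\preceq M(G)\preceq\tH(G)\preceq kQ_t,\qquad G=A\gm_tB,\quad Q_t:=M(A)\gm_tM(B).
\end{equation}
Finally, let $L(A,B):=A\log(A^{-1}B)$. The path $\gamma(t)=A\gm_tB$ satisfies
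\begin{equation}\label{eq:velocity}
(1-t)\dot\gamma(t)=L(\gamma(t),B).
\end{equation}

\subsection{Finsler metrics on $\mP_n$ and $\mA_n$}

On $\mP_n$, the norms $\|P^{-1/2}XP^{-1/2}\|_\Phi$ induce the distance $\delta_\Phi(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_\Phi$, and $P\gm_tQ$ is a shortest path of constant speed \cite[Chp.~6]{bhatiaPD}. For the spectral norm this is the Thompson metric, which we denote by $\delta$.

Given smooth symmetric gauge functions $\Phi_1,\Phi_2$ and a weight $\eta>0$, the Ringh--Qiu distance with product function $x_1+\eta^2x_2$ is \cite[Thm.~4.4]{rq}
\begin{equation}\label{eq:rq}
d_\eta(A,B)=\Big(\delta_{\Phi_1}(M(A),M(B))^2+\eta^2\|\log(U_A^*U_B)\|_{\Phi_2}^2\Big)^{1/2}.
\end{equation}
Here $U_A$ and $U_B$ are the unitary factors, and $\|\log(U_A^*U_B)\|_{\Phi_2}$ is the least $\|\cdot\|_{\Phi_2}$-length of a unitary path between them.

We will also need the Siegel distance $\rho$ on $\mA_n$, which is induced by the congruence invariant norms
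\[
\|X\|_A:=\|H(A)^{-1/2}XH(A)^{-1/2}\|.
\]
For fixed $A$, the Cayley map
\[
\mathcal C_A(B):=X(X+2I)^{-1},\qquad X=H(A)^{-1/2}(B-A)H(A)^{-1/2},
\]
takes $\mA_n$ biholomorphically onto the open unit ball of $\mM_n$. On this ball the infinitesimal Kobayashi metric at $0$ is the norm, and the distance from $0$ to $E$ is $\operatorname{artanh}\|E\|$. The Kobayashi distance is the integrated form of the infinitesimal metric, and holomorphic maps do not increase it \cite[Chp.~3]{kobayashi}. It follows that $\rho$ is twice the Kobayashi distance of $\mA_n$, that it is complete, and that
\begin{equation}\label{eq:cayley}
\|\mathcal C_A(B)\|=\tanh\big(\rho(A,B)/2\big).
\end{equation}
Evaluating \eqref{eq:cayley} with base point $I$, and using congruence invariance, we get $\rho=\delta$ on $\mP_n$ and
\begin{equation}\label{eq:radius}
\rho(A,M(A))\le2\operatorname{artanh}\tan(\alpha/2)\le\log(2k),\qquad A\in\Aa.
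\end{equation}

\section{Lower bounds for arbitrary metrics}\label{sec:lower}

The goal of this section is the following result.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and let $d$ be any metric on the set $\Aa$.
\begin{enumerate}[1)]
\item If $\Lambda,c\ge0$ and $d(A,A\gm_tB)\le t(\Lambda\,d(A,B)+c)$ for all $A,B\in\Aa$ and $t\in[0,1]$, then $\Lambda\ge k^2$. In particular, $\Lambda_\alpha^0(d)\ge\Lambda_\alpha(d)\ge k^2$.
\item $\kappa_\alpha(d)\ge1-2/(1+\log k)$.
\item $\kappa_\alpha(d)\ge\kappa_0$ for a number $\kappa_0>1/2$ that depends only on $\alpha$.
\end{enumerate}
\end{theorem}

Letting $\alpha\to\pi/2$ in 2) shows that, on the whole of $\mA_n$, no metric has a better midpoint constant than the discrete metric.

\begin{corollary}
Let $n\ge2$. For every metric $d$ on $\mA_n$ and every $\kappa<1$, there are $A,B\in\mA_n$ with $d(A,A\gm B)>\kappa\,d(A,B)$.
\end{corollary}

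The proof uses a single family of matrices. For $h>0$ and $j\in\mathbb Z$, let
\begin{equation}\label{eq:Aj}
A_j:=\begin{pmatrix}e^{jh}\cos\alpha&\sin\alpha\\-\sin\alpha&e^{-jh}\cos\alpha\end{pmatrix}\oplus I_{n-2},\qquad
D_j:=\begin{pmatrix}e^{jh/2}&0\\0&e^{-jh/2}\end{pmatrix}\oplus I_{n-2}.
\end{equation}
Since $A_j=D_jA_0D_j$ and $A_0$ is a rotation by $\alpha$, these matrices belong to $\Aa$. The path from $A_j$ to $A_{j+N}$ meets the path from $A_{j+1}$ to $A_{j+1-N}$. For equally spaced points on a line, this would happen at time $1/(2N)$. Here it happens earlier.

\begin{proposition}\label{prop:cross}
For each integer $N\ge2$ there is a continuous function $h\mapsto t(N,h)\in(0,1)$, independent of $n$, such that
\begin{equation}\label{eq:cross}
A_j\gm_tA_{j+N}=A_{j+1}\gm_tA_{j+1-N}\qquad\text{for }t=t(N,h)\text{ and all }j\in\mathbb Z.
\end{equation}
Moreover,
\begin{enumerate}[i)]
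\item $\lim_{N\to\infty}2N\,t(N,h)=g(h):=h^{-1}\log\big(1+(e^h-1)\cos^2\alpha\big)$,
\item $\lim_{h\to0}t(N,h)=1/(2N)$,
\item $t(2,h)<1/k$ when $\sinh h=k$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to consider $n=2$. The matrices $A_j^{-1}A_{j\pm N}$ have determinant $1$ and trace $2\cos^2\alpha\cosh(Nh)+2\sin^2\alpha$. Their eigenvalues are therefore $e^{\ell}$ and $e^{-\ell}$, where $\ell>0$ is given by
\[
\sinh(\ell/2)=\cos\alpha\,\sinh(Nh/2).
\]
Interpolating $z^t$ at these two points gives
\[
A_j\gm_tA_{j\pm N}=\frac{\sinh((1-t)\ell)}{\sinh\ell}\,(A_j+\omega A_{j\pm N}),\qquad\omega:=\frac{\sinh(t\ell)}{\sinh((1-t)\ell)}.
\]
Thus \eqref{eq:cross} is equivalent to $A_j+\omega A_{j+N}=A_{j+1}+\omega A_{j+1-N}$. The off-diagonal entries always agree, and both diagonal entries agree when
\[
\omega=\frac{\sinh(h/2)}{\sinh((N-\frac12)h)}.
\]
This determines a unique $t=t(N,h)\in(0,1)$, namely
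\[
t=\frac1{2\ell}\log\frac{1+\omega e^{\ell}}{1+\omega e^{-\ell}}.
\]
As $N\to\infty$ we have $e^{\ell-Nh}\to\cos^2\alpha$ and $\omega e^{Nh}\to e^h-1$, which gives i). As $h\to0$ we have $\ell\to0$ and $\omega\to1/(2N-1)$, which gives ii). In the situation of iii), $\sinh(\ell/2)=1$ and $\omega=(1+2\cosh h)^{-1}<1/(2k)$. Since $t\ell\le\sinh(t\ell)\le\omega\sinh\ell$ and $\sinh\ell/\ell=\sqrt2/\log(1+\sqrt2)<2$, we get $t<1/k$.
\end{proof}

As $d$ is not assumed to be invariant, the distances $d(A_j,A_{j+1})$ may depend on $j$. The next lemma limits their growth.

\begin{lemma}\label{lem:growth}
Let $u=1-2^{-1/m}$ for an integer $m\ge1$. Suppose that there are $\mu\in[0,1)$ and $c\ge0$ such that $d(A,A\gm_uB)\le\mu\,d(A,B)+c$ on $\Aa$. Then, for each $h>0$, $d(I,A_j)$ is bounded by a polynomial in $|j|$.
\end{lemma}

\begin{proof}
The triangle inequality gives $(1-\mu)d(A,B)\le d(A\gm_uB,B)+c$. Applying the map $A\mapsto A\gm_uB$ a total of $m$ times takes $A$ to $A\gm B$. After exchanging the roles of $A$ and $B$, we obtain a constant $c_1$ with $1+d(A,B)\le c_1(1+d(A,A\gm B))$. For $w(A):=1+d(I,A)$ this implies
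\begin{equation}\label{eq:w}
w(B)\le c_1\,w(A)^2\,w(A\gm B).
\end{equation}
For each $j$, choose $i\in\{-1,0,1\}$ such that $j':=(i+j)/2$ is an integer with $|j'|\le|j|/2$. Since $D_i\gm D_j=D_{j'}$, \eqref{eq:w} gives $w(D_j)\le c_2w(D_{j'})$ with $c_2\geq1$ independent of $j$. Hence $w(D_j)\le c_2^{1+\log_2|j|}$ for $j\ne0$. Finally, $D_jA_0D_j=A_j$ means that $A_0^{-1}\gm A_j=D_j$, and another use of \eqref{eq:w} proves the claim.
\end{proof}

\begin{lemma}\label{lem:collapse}
Fix $h$ and $N$, let $t=t(N,h)$, and suppose that $d(I,A_j)$ is bounded by a polynomial in $|j|$. If $d(A,A\gm_tB)\le\mu\,d(A,B)+\varepsilon$ on $\Aa$, where $\mu,\varepsilon\ge0$ and $2N\mu<1$, then
\[
d(A_0,A_1)\le\frac{2\varepsilon}{1-2N\mu}.
\]
\end{lemma}

\begin{proof}
Let $x_j:=d(A_j,A_{j+1})$. Passing through the common point in \eqref{eq:cross}, we get
\[
x_j\le\mu\,d(A_j,A_{j+N})+\mu\,d(A_{j+1},A_{j+1-N})+2\varepsilon\le\mu\sum_{i=0}^{N-1}(x_{j+i}+x_{j-i})+2\varepsilon.
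\]
Thus $y_p:=\max_{|j|\le pN}x_j$ satisfies $y_p\le2N\mu\,y_{p+1}+2\varepsilon$, and so $x_0\le(2N\mu)^py_p+2\varepsilon/(1-2N\mu)$. Since $y_p$ grows at most polynomially, the first term vanishes as $p\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under the assumption in 1), Lemma~\ref{lem:growth} applies with $m$ so large that $\Lambda u<1$. Suppose that $\Lambda<k^2$. Since $g(h)\to k^{-2}$ as $h\to0$, we can fix $h$ with $\Lambda g(h)<1$. By Proposition~\ref{prop:cross}.i) and Lemma~\ref{lem:collapse}, for all large $N$,
\[
d(A_0,A_1)\le\frac{2c\,t(N,h)}{1-2N\Lambda\,t(N,h)}.
\]
The right side tends to $0$ as $N\to\infty$, which contradicts $A_0\ne A_1$.

For 2) and 3) we may assume that $\kappa:=\kappa_\alpha(d)<1$. Then Lemma~\ref{lem:growth} applies with $u=1/2$. Repeated halving gives $d(A,A\gm_{2^{-m}}B)\le\kappa^md(A,B)$, so Lemma~\ref{lem:collapse} with $\varepsilon=0$ shows that
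\begin{equation}\label{eq:dyadic}
t(N,h)=2^{-m}\text{ for some }h>0\quad\Longrightarrow\quad2N\kappa^m\ge1.
\end{equation}
If $k<8$, then 2) follows from the bound $\kappa\ge1/2$, which holds by the triangle inequality. Otherwise let $m=\lfloor\log_2k\rfloor\ge3$. Since $1/k\le2^{-m}<1/4$, parts ii) and iii) of Proposition~\ref{prop:cross} and the intermediate value theorem give an $h$ with $t(2,h)=2^{-m}$. Hence
\[
1-\kappa\le1-4^{-1/m}\le\frac{2\log2}{m}\le\frac{2}{1+(m+1)\log2}\le\frac2{1+\log k},
\]
where the third inequality uses $m\ge3$.

For 3), take $N=2^{m-1}-1$. Then $2^mt(N,1)\to g(1)<1$ as $m\to\infty$, so there is an $m\geq3$, depending only on $\alpha$, with $t(N,1)<2^{-m}<1/(2N)$. By Proposition~\ref{prop:cross}.ii) and continuity, \eqref{eq:dyadic} applies. Thus $\kappa\ge(2^m-2)^{-1/m}>1/2$.
\end{proof}

\begin{remark}
Every matrix in the proof is real. Theorem~\ref{thm:lower} therefore also holds for metrics defined only on the real matrices in $\Aa$.
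\end{remark}

\section{An optimal metric on $\mA_n$}\label{sec:upper}

In this section we show that the constant in Theorem~\ref{thm:lower}.1) is attained. To this end, we combine the magnitude part of \eqref{eq:rq}, taken in the spectral norm, with the Siegel distance. Define
\[
d_*(A,B):=\max\big\{\delta(M(A),M(B)),\ \tfrac12\rho(A,B)\big\},\qquad A,B\in\mA_n.
\]
This definition does not involve $\alpha$.

\begin{theorem}\label{thm:upper}
The function $d_*$ is a complete, congruence invariant metric on $\mA_n$ that agrees with the Thompson metric on $\mP_n$. For $A,B\in\Aa$ and $s,t\in[0,1]$,
\begin{align}
d_*(A\gm_sB,A\gm_tB)&\le|s-t|\,k^2\big(d_*(A,B)+4\big),\label{eq:up1}\\
d_*(A\gm_sB,A\gm_tB)&\le|s-t|\,k^2\Big(1+\frac8{1+\log k}\Big)d_*(A,B).\label{eq:up2}
\end{align}
\end{theorem}

To measure velocities, let $M'_A$ be the real derivative of $M$ at $A$, and put
\[
|X|_{A,\Phi}:=\|M(A)^{-1/2}M'_A(X)M(A)^{-1/2}\|_\Phi,\qquad F(A,X):=\max\big\{|X|_A,\ \tfrac12\|X\|_A\big\},
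\]
where $|X|_A$ is the case of the spectral norm. These quantities are congruence invariant. The integral of $F$ along a curve bounds the $d_*$-distance between its endpoints. Theorem~\ref{thm:upper} will follow from the next estimate.

\begin{proposition}\label{prop:speed}
Let $A,B\in\Aa$, $\gamma(t)=A\gm_tB$, and $R=\delta(M(A),M(B))$. For all $t\in[0,1]$,
\[
F(\gamma(t),\dot\gamma(t))\le\min\big\{k^2(R+4),\ 2(e^{\rho(A,B)}-1)\big\}.
\]
\end{proposition}

Each of the next two lemmas contributes one factor $k$. Two further estimates, which do not involve $\alpha$, are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:dM}
For unitary $U\in\Aa$, $X\in\mM_n$, and every symmetric gauge function $\Phi$,
\[
|X|_{U,\Phi}\le k\,\|H(U^{-1/2}XU^{-1/2})\|_\Phi .
\]
Moreover, $|X|_A\le\|X\|_A$ for all $A\in\mA_n$, and hence $\delta(M(A),M(B))\le\rho(A,B)$.
\end{lemma}

\begin{proof}
Let $\dot M=M'_U(X)$ and $Y=H(U^{-1/2}XU^{-1/2})$. Differentiating the identity $A=M(A)A^{-*}M(A)$ at $U$ gives $\dot MU+U\dot M=X+UX^*U$, that is,
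\[
U^{-1/2}\dot MU^{1/2}+U^{1/2}\dot MU^{-1/2}=2Y.
\]
Write $U=e^{i\Theta}$. In an orthonormal eigenbasis of $\Theta$, this says that
\[
\dot M_{ij}=\frac{Y_{ij}}{\cos((\theta_i-\theta_j)/2)}=\frac{\sec(\theta_i/2)\,Y_{ij}\,\sec(\theta_j/2)}{1+\tan(\theta_i/2)\tan(\theta_j/2)}.
\]
Expanding the denominator, we obtain
\[
\dot M=\sum_{p\ge0}(-1)^pT_pYT_p,\qquad T_p:=\sec(\Theta/2)\tan^p(\Theta/2).
\]
The first claim follows from $\sum_p\|T_p\|^2\le\sec^2(\alpha/2)/(1-\tan^2(\alpha/2))=k$.

For the second claim we may assume, by congruence, that $A=U$. The squares of the Hermitian matrices $T_p(\cos\Theta)^{1/2}$ sum to $I$. The Cauchy--Schwarz inequality therefore gives
\[
\|\dot M\|\le\|(\cos\Theta)^{-1/2}Y(\cos\Theta)^{-1/2}\|\le\|X\|_U,
\]
where we used that $H(U)=\cos\Theta$ commutes with $U^{-1/2}$. Integration along curves gives the last claim.
\end{proof}

\begin{lemma}\label{lem:K}
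Let $U\in\Aa$ be unitary, $B\in\mA_n$, and $C=U^{-1/2}BU^{-1/2}$. For $\lambda>0$, the matrix $K_\lambda:=(C-\lambda I)(C+\lambda I)^{-1}$ satisfies $\|H(K_\lambda)\|\le k$ and $\|K_\lambda\|\le2k$.
\end{lemma}

\begin{proof}
Any nonzero vector can be written as $x=U^{-1/2}(b+a)$ with $b=Bv$, $a=\lambda Uv$ and $v\ne0$. Then $K_\lambda x=U^{-1/2}(b-a)$, and $x^*H(K_\lambda)x=\|b\|^2-\|a\|^2$. View $\mathbb C^n$ as a real Euclidean space. The angle between $b$ and $v$ is at most $\pi/2$, and the angle between $a$ and $v$ is at most $\alpha$. Hence $\operatorname{Re}a^*b\ge-\|a\|\|b\|\sin\alpha$, and
\[
\|x\|^2\ge\|a\|^2+\|b\|^2-2\|a\|\|b\|\sin\alpha\ge\big|\|b\|^2-\|a\|^2\big|\cos\alpha.
\]
The last step is the Cauchy--Schwarz inequality, since the vector $(2\|a\|\|b\|,\|b\|^2-\|a\|^2)$ has length $\|a\|^2+\|b\|^2$. This proves the first bound. The same angle estimate gives $\|b-a\|^2/\|b+a\|^2\le(1+\sin\alpha)/(1-\sin\alpha)\le4k^2$, which is the second.
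\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:speed}]
By symmetry we may assume that $t\le1/2$. Let $G=\gamma(t)\in\Aa$. For $z\notin(-\infty,0]$ we have $\log z=\int_1^\infty\big(\frac z{z+\lambda}-\frac1{1+\lambda z}\big)\frac{d\lambda}\lambda$, and therefore
\begin{equation}\label{eq:logint}
L(G,B)=\int_1^\infty Z_\lambda\,\frac{d\lambda}\lambda,\qquad Z_\lambda:=(G^{-1}+\lambda B^{-1})^{-1}-G(G+\lambda B)^{-1}G.
\end{equation}
We bound $F(G,Z_\lambda)$ in two ways. First, after a congruence we may take $G=U$ unitary. Then $U^{-1/2}Z_\lambda U^{-1/2}=\frac12(K_\lambda+K_{1/\lambda})$. Lemmas~\ref{lem:dM} and~\ref{lem:K} give $|Z_\lambda|_U\le k^2$ and $\|Z_\lambda\|_U\le k\|Z_\lambda\|\le2k^2$. Thus $F(G,Z_\lambda)\le k^2$.

Second, let $q:=k^2e^{(1-t)R}$. Since $\delta(Q_t,M(B))=(1-t)R$, \eqref{eq:HMH} and \eqref{eq:sandwich} give $\tH(G)\preceq qH(B)$ and $\tH(B)\preceq qH(G)$. By Lemmas~\ref{lem:dM} and~\ref{lem:tail}, $F(G,Z_\lambda)\le\|Z_\lambda\|_G\le2q/\lambda$. Combining the two bounds,
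\[
F(G,L(G,B))\le\int_1^\infty\min\Big\{k^2,\frac{2q}\lambda\Big\}\frac{d\lambda}\lambda=k^2\big((1-t)R+1+\log2\big).
\]
By \eqref{eq:velocity} and $t\le1/2$, we get $F(G,\dot\gamma(t))\le k^2(R+4)$.

Finally, the holomorphic self-map $A'\mapsto A'\gm_tB$ of $\mA_n$ fixes $B$, so $\rho(G,B)\le\rho(A,B)$. Lemma~\ref{lem:short} now gives $F(G,\dot\gamma(t))\le2\|L(G,B)\|_G\le2(e^{\rho(A,B)}-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The function $d_*$ is the maximum of an invariant pseudometric and an invariant metric. By Lemma~\ref{lem:dM}, $\rho/2\le d_*\le\rho$, so $d_*$ is complete. It equals $\delta$ on $\mP_n$ because $\rho$ does.

Let $D=d_*(A,B)$. By Proposition~\ref{prop:speed}, the $F$-speed of the mean path is at most
\[
v:=\min\{k^2(D+4),\ 2(e^{2D}-1)\},
\]
which proves \eqref{eq:up1}. Put $r_0=\frac12(1+\log k)$. If $D\ge r_0$, then $v\le k^2(1+4/r_0)D$. If $D\le r_0$, convexity of the exponential function gives $v\le2(ek-1)D/r_0\le4k^2D/r_0$. Both cases yield \eqref{eq:up2}.
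\end{proof}

\section{An application and a related bound}\label{sec:related}

We now apply these estimates to the metrics of \cite{rq}, and then show that Theorem~\ref{thm:lower}.2) has the correct order.

\subsection{The Ringh--Qiu metrics approach the optimum}

The spectral norm plays no special role for the value in \eqref{eq:res1}. The next result holds for all smooth gauge functions, including the Riemannian case.

\begin{theorem}\label{thm:rq}
Let $n\ge2$ and let $d_\eta$ be given by \eqref{eq:rq}. There is a constant $b$, depending only on $n$, $\Phi_1$ and $\Phi_2$, such that for all $\eta>0$ and $0<\alpha<\pi/2$,
\[
\sec^2\alpha\le\Lambda_\alpha(d_\eta)\le(1+b\eta)\sec^2\alpha.
\]
\end{theorem}

We first need the following auxiliary estimate.

\begin{lemma}\label{lem:gauge}
For $G,B\in\Aa$ and every symmetric gauge function $\Phi$,
\[
|L(G,B)|_{G,\Phi}\le k^2\big(\delta_\Phi(M(G),M(B))+4n^2\|I\|_\Phi\big).
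\]
\end{lemma}

\begin{proof}
We may assume that $G=U$ is unitary, and we use the notation of Lemma~\ref{lem:K}. For $\lambda\ge1$, put
\[
\Pi_\pm:=C^{\pm1}(C^{\pm1}+\lambda I)^{-1}=\tfrac12(I\pm K_{\lambda^{\pm1}}),\qquad\text{so that}\qquad\log C=\int_1^\infty(\Pi_+-\Pi_-)\frac{d\lambda}\lambda.
\]
By Lemma~\ref{lem:K}, the eigenvalues of $H(\Pi_\pm)$ lie in $[\frac{1-k}2,\frac{1+k}2]$, and $\|I-\Pi_\pm\|\le2k$.

Let $j_\pm$ be the number of singular values of $C^{\pm1}$ that exceed $\lambda$, and let $\varepsilon_\pm$ be $2k/\lambda$ times the sum of the remaining ones. Then $\int_1^\infty\varepsilon_\pm\,d\lambda/\lambda\le2kn$. Since $\Pi_\pm=\lambda^{-1}C^{\pm1}(I-\Pi_\pm)$, the matrix $\Pi_\pm$ is within $\varepsilon_\pm$, in the spectral norm, of a matrix of rank at most $j_\pm$. By the min-max principle, $H(\Pi_\pm)$ has at most $j_\pm$ eigenvalues above $\varepsilon_\pm$ and at most $j_\pm$ eigenvalues below $-\varepsilon_\pm$. Its trace norm is thus at most
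\[
j_\pm\frac{k+1}2+j_\pm\frac{k-1}2+n\varepsilon_\pm=kj_\pm+n\varepsilon_\pm.
\]
We also have $\|H(\Pi_+-\Pi_-)\|\le k$. So, for $1\le l\le n$, the sum of the $l$ largest singular values of $H(\Pi_+-\Pi_-)$ is at most $k\min\{l,j_++j_-\}+n(\varepsilon_++\varepsilon_-)$.

Let $y$ be the decreasing rearrangement of $|\log\sigma(C)|$. Then $j_++j_-$ counts the indices $i$ with $y_i>\log\lambda$, and integration gives
\[
\sum_{i\le l}\sigma_i(H(\log C))\le k\sum_{i\le l}y_i+4kn^2.
\]
Write $B=PVP$. Horn's inequality $\log\sigma(XY)\prec\log\sigma(X)+\log\sigma(Y)$, valid for invertible $X,Y$ \cite[Chp.~III]{bhatiaMA}, gives $\log\sigma(C)=\log\sigma(PVP)\prec\log\sigma(P^2)$. Hence $y\prec_w\sigma(\log M(B))$. By Ky Fan's dominance theorem,
\[
\|H(\log C)\|_\Phi\le k\|\log M(B)\|_\Phi+4kn^2\|I\|_\Phi.
\]
Since $U^{-1/2}L(U,B)U^{-1/2}=\log C$, Lemma~\ref{lem:dM} completes the proof.
\end{proof}

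\begin{proof}[Proof of Theorem~\ref{thm:rq}]
The lower bound is Theorem~\ref{thm:lower}.1). For the upper bound, let $A,B\in\Aa$, $\Delta=\delta_{\Phi_1}(M(A),M(B))$, and $G=\gamma(t)=A\gm_tB$. By symmetry it suffices to estimate the speed for $t\le1/2$. From \eqref{eq:sandwich} we get $\delta_{\Phi_1}(M(G),M(B))\le(1-t)\Delta+\|I\|_{\Phi_1}\log k$. Lemma~\ref{lem:gauge} and \eqref{eq:velocity} then give
\[
|\dot\gamma|_{G,\Phi_1}\le k^2\Delta+2k^2(4n^2+\log k)\|I\|_{\Phi_1}.
\]
For the unitary factor, write $\gamma(t)=P(t)U(t)P(t)$ and $Y=P^{-1}\dot P$. Then
\[
P^{-1}\dot\gamma P^{-1}=YU+\dot U+UY^*,\qquad P^{-1}M'_G(\dot\gamma)P^{-1}=Y+Y^*.
\]
In an orthonormal eigenbasis of $P$ we have $Y_{ij}=\dot P_{ij}/p_i$ and $(Y+Y^*)_{ij}=\dot P_{ij}(1/p_i+1/p_j)$. Hence $\|Y\|\le\|Y+Y^*\|_F\le\sqrt n\,F(G,\dot\gamma)$. Moreover, $H(G)\preceq P^2$ gives $\|P^{-1}\dot\gamma P^{-1}\|\le\|\dot\gamma\|_G\le2F(G,\dot\gamma)$. By Proposition~\ref{prop:speed},
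\[
\|\dot U\|\le4\sqrt n\,k^2(R+4),\qquad\text{where }R\le\Delta/\Phi_1(1,0,\dots,0).
\]
The $d_\eta$-speed of $\gamma$ is at most $|\dot\gamma|_{G,\Phi_1}+\eta\|\dot U\|_{\Phi_2}$, and $\Delta\le d_\eta(A,B)$. The result follows with $b=4\sqrt n\,\|I\|_{\Phi_2}/\Phi_1(1,0,\dots,0)$.
\end{proof}

\subsection{On the midpoint constant of the Siegel distance}

Together with Theorem~\ref{thm:lower}.2), the next proposition proves \eqref{eq:res3}. At short distances we use a classical refinement of the Schwarz lemma, and at long distances we compare with the mean of the magnitudes.

\begin{proposition}
For every $n$, $\displaystyle\kappa_\alpha(\rho)\le1-\frac1{48(1+\log k)}$.
\end{proposition}

\begin{proof}
Let $A\neq B$ in $\Aa$, and put $G=A\gm B$, $r=\rho(A,B)$ and $r'=\rho(A,G)$. Conjugating $B'\mapsto A\gm B'$ by $\mathcal C_A$ gives a holomorphic self-map $f$ of the unit ball with $f(0)=0$ and $f'(0)=\frac12\mathrm{id}$. Let $E=\mathcal C_A(B)$ and $\tau=\|E\|=\tanh(r/2)$. For a linear functional $\varphi$ of norm one, the function $z\mapsto\varphi(f(zE/\tau))/z$ is bounded by $1$ on the unit disc and by $1/2$ at the origin. The Schwarz--Pick lemma at $z=\tau$ therefore gives
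\[
\tanh(r'/2)=\|f(E)\|\le\tau\,\frac{1+2\tau}{2+\tau},\qquad\text{that is,}\qquad e^{r'}\le e^r\Big(1-\frac{1-e^{-2r}}4\Big).
\]
Hence $r-r'\ge(1-e^{-2r})/4\ge r/(2+4r)$. This proves the desired bound for $r\le12\log(2k)$, because $2+48\log(2k)\le48(1+\log k)$.

For larger $r$, pass through $M(A)$, $Q_{1/2}$ and $M(G)$. By \eqref{eq:radius}, \eqref{eq:sandwich} and Lemma~\ref{lem:dM},
\[
r'\le2\log(2k)+\log k+\tfrac12\delta(M(A),M(B))\le3\log(2k)+\tfrac12r\le\tfrac34r.\qedhere
\]
\end{proof}

\section{Conclusions}

For $n\ge2$, the mismatch between the geometric mean and the geodesic midpoint found in \cite{rq} cannot be removed by a change of metric, on any sector of positive angle. At large distances its least possible size, measured by \eqref{eq:lip}, is exactly $\sec^2\alpha$, and the Ringh--Qiu metrics already come arbitrarily close to this value. Among all metrics, the Siegel distance has the best midpoint gap $1-\kappa$ up to a universal factor.

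Two constants remain undetermined. We do not know whether $(1-\inf_d\kappa_\alpha(d))\log\sec\alpha$ has a limit as $\alpha\to\pi/2$. Also, the two sides of \eqref{eq:res2} differ by a factor that is less than $9$ and tends to $1$ as $\alpha\to\pi/2$, but they do not coincide. Is $\inf_d\Lambda^0_\alpha(d)=\sec^2\alpha$ for every $\alpha$?

\appendix
\section{Technical results for Section~\ref{sec:upper}}\label{app}

Both statements below are invariant under congruence, so in their proofs we assume that $H(G)=I$. Then $G$ is normal, $\tH(G)=G^*G$, and $W:=G^{-1}G^*=2G^{-1}-I$ is unitary.

\begin{lemma}\label{lem:tail}
Let $G,B\in\mA_n$ satisfy $\tH(B)\preceq qH(G)$ and $\tH(G)\preceq qH(B)$. Then the matrix $Z_\lambda$ in \eqref{eq:logint} satisfies $\|Z_\lambda\|_G\le2q/\lambda$.
\end{lemma}

\begin{proof}
If $H(X)\succeq\varepsilon I$ with $\varepsilon>0$, then $\|X^{-1}\|\le1/\varepsilon$. The two assumptions give
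\[
H(G^{-1}+\lambda B^{-1})\succeq\frac\lambda qI,\qquad H\big(G^{-*}(G+\lambda B)G^{-1}\big)\succeq\frac\lambda qI.
\]
Thus $(G^{-1}+\lambda B^{-1})^{-1}$ and $G(G+\lambda B)^{-1}G^*$ have norm at most $q/\lambda$. Multiplying the latter on the right by $W^{-1}$ gives $G(G+\lambda B)^{-1}G$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:short}
For $G,B\in\mA_n$ we have $\|L(G,B)\|_G\le e^{\rho(G,B)}-1$.
\end{lemma}

\begin{proof}
Let $E=\mathcal C_G(B)$, so that $X:=B-G=2(I-E)^{-1}E$. Then
\[
L(G,B)=\int_0^1(I+uXG^{-1})^{-1}X\,du=2\int_0^1\Big(I-E\big((1-u)I-uW\big)\Big)^{-1}E\,du.
\]
Since $(1-u)I-uW$ is a contraction, the norm is at most $2\|E\|/(1-\|E\|)$. By \eqref{eq:cayley}, this equals $e^{\rho(G,B)}-1$.
\end{proof}

\end{document}
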